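# On the Geometry of Availability Bias

Claude

*Autonomous unpublished manuscript*

## Abstract

A model's reliance on a feature is shaped by the feature's *predictivity* and by its *availability*. Hermann, Mobahi, Fel and Mozer (2024) made this precise in a kernel model of two-layer networks. They showed that a linear network is equally sensitive to two latent features, whereas the two sensitivities of a ReLU network agree through order eight and differ at order nine by an explicit amount. Here, we give a short, self-contained proof of this theorem, including its constant. Because the ReLU kernel vanishes between the two class means, the function to be differentiated is $(1+\tan^8(\theta/2))^{-1/2}$, where $\theta$ is the angle through which rescaling a feature turns a class mean. All nine derivatives can be read from one line of Taylor expansion. The argument also applies to the ReLU kernel before its quadratic approximation, where the gap has the same sign and appears at order seven.

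## 1 Introduction

When several features predict a label, a network may favor the one that is easiest to extract. This is one source of *shortcut learning* (Geirhos et al., 2020). Hermann et al. (2024) studied it by varying separately how informative a feature is (its predictivity) and how strongly it is expressed in the input (its availability). Their main theorem compares the derivatives of an alignment score with respect to the scales of two features. For a ReLU network, the first difference occurs in the ninth derivative and carries the constant 5670.

The original proof expands the kernel in six functions and solves a $6\times 6$ eigenproblem. It then normalizes the eigenfunctions and writes the alignment as a radical in six variables. The last step, differentiating this radical nine times, is left to the reader. The calculation does not show why eight orders agree or where the constant comes from.

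We replace these steps with plane geometry, under the same assumptions and definitions. Our contributions are:

- We express the alignment as a function of a single angle. No eigenproblem has to be solved, because the kernel matrix on the class means is a multiple of the identity.
- We derive the theorem from two terms of a binomial series. This gives each sensitivity separately and identifies the constant as $9!/2^6$.
- We show by the same argument that the quadratic approximation of the ReLU kernel changes the order of the gap but preserves its sign.

## 2 Related work

The closest work is that of Hermann et al. (2024). The model, the sensitivity measure and the statements of Theorems 3 and 4 below are theirs, and we keep their numbering for these two theorems. We know of no earlier proof other than theirs, and we use none of their intermediate results.

Other accounts of shortcut learning concern different quantities. Pezeshki et al. (2021) used the Neural Tangent Kernel (Jacot et al., 2018) to describe how a strong feature suppresses the learning of weaker ones. Lim et al. (2025) computed the spectrum of the linear kernel on Gaussian mixtures with non-negligible variance, and examined ReLU networks experimentally. LaBonte and Muthukumar (2026) left the kernel regime and analyzed SGD on an XOR task with a spurious feature.

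Our tools are standard. Expanding in kernel sections at the data points is the idea behind the representer theorem (Kimeldorf and Wahba, 1971) and the Nyström method (Williams and Seeger, 2001). Footnotes in the arXiv source of Hermann et al. also mention this form of the predictor, as well as the freedom to change eigenbasis. Bietti and Bach (2021) showed that the behavior of a dot-product kernel near $\pm1$ governs its eigenvalue decay. Here the behavior near $-1$ plays a similar role for the sensitivities.

## 3 Data model

A balanced label $y\in\{-1,+1\}$ determines the mean $y\boldsymbol\mu$ of a pair of Gaussian latent features, where $\boldsymbol\mu=(\mu_1,\mu_2)\neq\boldsymbol 0$. The input is the latent vector multiplied by $\boldsymbol A=\operatorname{diag}(a_1,a_2)$, with $a_1,a_2>0$. Thus $\mu_i$ controls the predictivity of feature $i$, and $a_i$ controls its availability. A further isometric embedding in $\mathbb R^d$ would change none of the kernel values below.

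**Small covariance.** Hermann et al. take the within-class covariance to be asymptotically small, and evaluate every integral at the two class means. Their theorems therefore concern the distribution

$$
p=\tfrac12\,\delta_{\boldsymbol v}+\tfrac12\,\delta_{-\boldsymbol v},\qquad \boldsymbol v\triangleq\boldsymbol A\boldsymbol\mu,
$$

and so do ours. We write $\langle\phi,\psi\rangle_p=\int\phi\psi\,dp$, with norm $\|\cdot\|_p$.

## 4 Theoretical account

We first give the alignment in closed form and then turn to its derivatives. The proofs appear in the Supplementary Material. The whole proof of the main theorem consists of Sections A.2 and B.2.

**Alignment.** A kernel $k$ acts on functions on $\mathbb R^2$ through the operator

$$
(T\phi)(\boldsymbol x)=\int k(\boldsymbol x,\boldsymbol z)\phi(\boldsymbol z)\,dp(\boldsymbol z)=\tfrac12k(\boldsymbol x,\boldsymbol v)\phi(\boldsymbol v)+\tfrac12k(\boldsymbol x,-\boldsymbol v)\phi(-\boldsymbol v). \tag{1}
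$$

Let $\{\phi_j\}$ be a $p$-orthonormal basis for the span of the eigenfunctions with non-zero eigenvalue. Let $\boldsymbol B=\operatorname{diag}(b_1,b_2)$, with $b_1,b_2>0$, rescale the features. The predictor, the perturbed predictor and their alignment are

$$
f\triangleq\tfrac12\sum_j\phi_j(\boldsymbol v)\,\phi_j,\qquad
g_{\boldsymbol B}\triangleq\tfrac12\sum_j\phi_j(\boldsymbol B\boldsymbol v)\,\phi_j,\qquad
\gamma(\boldsymbol b)\triangleq\frac{\langle f,g_{\boldsymbol B}\rangle_p}{\|f\|_p\,\|g_{\boldsymbol B}\|_p}. \tag{2}
$$

Two orthonormal bases differ by an orthogonal matrix, so these definitions do not depend on the basis.

**Linear kernel.** A linear network has kernel $k(\boldsymbol x,\boldsymbol z)=\langle\boldsymbol x,\boldsymbol z\rangle$.

**Theorem 1.** *For the linear kernel, $\gamma(\boldsymbol b)=1$ for all $b_1,b_2>0$.*

**ReLU kernel.** Consider kernels of the form

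$$
k(\boldsymbol x,\boldsymbol z)=\|\boldsymbol x\|\,\|\boldsymbol z\|\,H\!\left(\frac{\langle\boldsymbol x,\boldsymbol z\rangle}{\|\boldsymbol x\|\,\|\boldsymbol z\|}\right), \tag{3}
$$

with value zero if either argument is zero. The ReLU kernel of Cho and Saul (2009) has $H=h$. Hermann et al. prove their theorem for the approximation $H=\widehat h$. Here

$$
h(u)=\frac{u(\pi-\arccos u)+\sqrt{1-u^2}}{\pi},\qquad \widehat h(u)=a^*(1+u)^2,\qquad a^*=\frac{815}{3072}.
$$

Both functions vanish at $-1$ and are positive on $(0,1]$.

**Theorem 2.** *Suppose that $H(-1)=0$ and $H>0$ on $(0,1]$. Let $\theta\in[0,\pi/2)$ be the angle between $\boldsymbol v$ and $\boldsymbol B\boldsymbol v$. For the kernel (3),*

$$
\gamma=\frac1{\sqrt{1+r^2}},\qquad r\triangleq\frac{H(-\cos\theta)}{H(\cos\theta)}. \tag{4}
$$

### 4.1 Sensitivity analysis

The sensitivity of order $m$ to feature $i$ is

$$
\zeta_i\triangleq\frac{\partial^m\gamma}{\partial b_i^m}\bigg|_{\boldsymbol b=(1,1)}.
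$$

The favored feature is determined by the sign of $|\zeta_1|-|\zeta_2|$ at the lowest order for which this gap is non-zero.

**Theorem 3** (Hermann et al., 2024). *For the linear kernel, $|\zeta_1|-|\zeta_2|=0$ for all $m\ge1$ and all $a_1,a_2$.*

**Theorem 4** (Hermann et al., 2024). *For the ReLU kernel with $H=\widehat h$, the gap $|\zeta_1|-|\zeta_2|$ vanishes for $1\le m\le8$. For $m=9$,*

$$
|\zeta_1|-|\zeta_2|=\frac{5670}{\|\boldsymbol A\boldsymbol\mu\|^{18}}\,(a_1a_2\mu_1\mu_2)^8\,(a_1^2\mu_1^2-a_2^2\mu_2^2). \tag{5}
$$

Equation (4) explains the order. The double zero of $\widehat h$ at $-1$ makes $r$ of order $\theta^4$, so $1-\gamma$ is of order $\theta^8$. Rescaling either feature initially turns $\boldsymbol v$ at the same speed, so the two features can be told apart only one order later.

The exact kernel has $r$ of order $\theta^3$, which moves the gap down by two orders.

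**Theorem 5.** *For the ReLU kernel with $H=h$, the sensitivities of orders $1\le m\le7$ exist, and the gap vanishes for $m\le6$. For $m=7$,*

$$
|\zeta_1|-|\zeta_2|=\frac{1680}{\pi^2\|\boldsymbol A\boldsymbol\mu\|^{14}}\,(a_1a_2\mu_1\mu_2)^6\,(a_1^2\mu_1^2-a_2^2\mu_2^2). \tag{6}
$$

When $\mu_1\mu_2\ne0$, both (5) and (6) have the sign of $a_1|\mu_1|-a_2|\mu_2|$. In particular, both kernels favor the more available of two equally predictive features.

## 5 Conclusion

The ninth-order availability bias follows from two facts: the kernel vanishes between the class means, and rescaling a feature turns those means through an explicitly known angle. The same facts determine the bias for the exact kernel $h$, which Hermann et al. examined by simulation. Like the original theorem, our results concern the two-point form of the data distribution. We make no claim about positive within-class covariance or finite-width networks.

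---

# Supplementary Material for "On the Geometry of Availability Bias"

## A Proofs of the alignment theorems

### A.1 Linear kernel (Theorem 1)

Put $\ell(\boldsymbol x)=\langle\boldsymbol x,\boldsymbol v\rangle/\|\boldsymbol v\|^2$, so that $\ell(\pm\boldsymbol v)=\pm1$. Equation (1) reads

$$
T\phi=\tfrac12\|\boldsymbol v\|^2\big(\phi(\boldsymbol v)-\phi(-\boldsymbol v)\big)\,\ell .
$$

Thus $\ell$ is a unit eigenfunction with eigenvalue $\|\boldsymbol v\|^2$, and every eigenfunction with non-zero eigenvalue is a multiple of it. By (2), $g_{\boldsymbol B}=\ell(\boldsymbol B\boldsymbol v)f$. Since $\ell(\boldsymbol B\boldsymbol v)>0$, we get $\gamma=1$. ∎

### A.2 ReLU kernel (Theorem 2)

We have $k(\boldsymbol v,-\boldsymbol v)=0$ and $\kappa\triangleq k(\boldsymbol v,\boldsymbol v)=k(-\boldsymbol v,-\boldsymbol v)>0$. So the functions $e_\pm\triangleq k(\cdot,\pm\boldsymbol v)/\kappa$ take the values $(1,0)$ and $(0,1)$, respectively, at $(\boldsymbol v,-\boldsymbol v)$. Equation (1) reads

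$$
T\phi=\tfrac\kappa2\big(\phi(\boldsymbol v)\,e_++\phi(-\boldsymbol v)\,e_-\big).
$$

Thus $\sqrt2\,e_+$ and $\sqrt2\,e_-$ are orthonormal eigenfunctions with eigenvalue $\kappa/2$, and every eigenfunction with non-zero eigenvalue lies in their span. Using this basis in (2) gives

$$
f=e_+,\qquad g_{\boldsymbol B}=e_+(\boldsymbol B\boldsymbol v)\,e_++e_-(\boldsymbol B\boldsymbol v)\,e_- .
$$

By (3), $e_+(\boldsymbol B\boldsymbol v)>0$ and $e_-(\boldsymbol B\boldsymbol v)/e_+(\boldsymbol B\boldsymbol v)=r$. Hence $\gamma$ is the cosine of the angle between $(1,0)$ and $(1,r)$, which is (4). ∎

## B Proofs of the sensitivity theorems

### B.1 Linear kernel (Theorem 3)

By Theorem 1, $\gamma$ is constant, so $\zeta_1=\zeta_2=0$ for every $m\geq1$. ∎

### B.2 ReLU kernel (Theorem 4)

For $H=\widehat h$, Theorem 2 gives

$$
r=\left(\frac{1-\cos\theta}{1+\cos\theta}\right)^2=\tan^4\frac\theta2,\qquad \gamma=\Big(1+\tan^8\frac\theta2\Big)^{-1/2}.
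$$

The first expression for $r$ shows that $\gamma$ is smooth in $\boldsymbol b$, because $\cos\theta=\langle\boldsymbol v,\boldsymbol B\boldsymbol v\rangle/(\|\boldsymbol v\|\|\boldsymbol B\boldsymbol v\|)$ is smooth and positive.

Fix $i$, set $b_i=1+t$, and keep the other scale equal to 1. Write $q_j=v_j^2/\|\boldsymbol v\|^2$. Then

$$
\tan\theta=\frac{|\det(\boldsymbol v,\boldsymbol B\boldsymbol v)|}{\langle\boldsymbol v,\boldsymbol B\boldsymbol v\rangle}
=\frac{|v_1v_2\,t|}{\|\boldsymbol v\|^2+v_i^2t}
=\frac{\sqrt{q_1q_2}\,|t|}{1+q_it}. \tag{7}
$$

In particular $\theta=O(|t|)$, so $\tan\frac\theta2=\frac12\tan\theta\cdot(1+O(t^2))$. Since $(1+q_it)^{-8}=1-8q_it+O(t^2)$, we obtain

$$
\gamma=1-\frac{\tan^8\theta}{2^9}+O(t^{10})=1-\frac{(q_1q_2)^4}{2^9}\,\big(t^8-8q_it^9\big)+O(t^{10}).
$$

As $\gamma$ is smooth, $\zeta_i$ is $m!$ times the coefficient of $t^m$:

$$
\zeta_i=\begin{cases}
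0, & 1\le m\le7,\\[2pt]
-\dfrac{8!}{2^9}\,(q_1q_2)^4, & m=8,\\[8pt]
\dfrac{9!}{2^6}\,(q_1q_2)^4\,q_i, & m=9.
\end{cases}
$$

For $m\le8$ this does not depend on $i$. For $m=9$ it is non-negative, and $9!/2^6=5670$, so

$$
|\zeta_1|-|\zeta_2|=5670\,(q_1q_2)^4(q_1-q_2).
$$

Substituting $q_j=a_j^2\mu_j^2/\|\boldsymbol A\boldsymbol\mu\|^2$ gives (5). ∎

## C Removing the quadratic approximation (Theorem 5)

Keep the notation of Section B.2. If $q_1q_2=0$, then $\theta\equiv0$ and $\gamma\equiv1$, and the claim holds. Otherwise, put

$$
\tau=\frac{\sqrt{q_1q_2}\,t}{1+q_it},\qquad
\psi=\frac{\tau-\arctan\tau}{\pi}=\frac{(q_1q_2)^{3/2}}{3\pi}\,t^3\big(1-3q_it+O(t^2)\big).
$$

Both are analytic near $t=0$, and $|\psi|=(\tan\theta-\theta)/\pi$ by (7). The definition of $h$ gives

$$
h(-\cos\theta)=\frac{\sin\theta-\theta\cos\theta}{\pi}=|\psi|\cos\theta,\qquad h(\cos\theta)=(1+|\psi|)\cos\theta .
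$$

By Theorem 2, $\gamma=F(|\psi|)$, where

$$
F(u)=\Big(1+\frac{u^2}{(1+u)^2}\Big)^{-1/2}=1-\frac{u^2}2+O(u^3).
$$

The function $F$ is analytic near 0 and has no linear term. Hence $F(u)=F_0(u^2)+u^3F_1(u^2)$ with $F_0$ and $F_1$ analytic. Since $|\psi|^3$ is $|t|^9$ times an analytic function, $\gamma$ is $C^8$ near $t=0$. Its expansion is

$$
\gamma=1-\frac{\psi^2}2+O(|t|^9)=1-\frac{(q_1q_2)^3}{18\pi^2}\,\big(t^6-6q_it^7\big)+O(t^8).
$$

The coefficients through $t^6$ do not depend on $i$. For $m=7$,

$$
\zeta_i=\frac{7!}{3\pi^2}(q_1q_2)^3q_i=\frac{1680}{\pi^2}(q_1q_2)^3q_i\ge0,
$$

which gives (6). ∎

## D Relation to the original calculation

**Spectra.** Section A also recovers the two spectral theorems of Hermann et al. Their linear eigenfunction is $\ell$, with eigenvalue $\|\boldsymbol A\boldsymbol\mu\|^2$. Their two ReLU eigenfunctions are $e_++e_-$ and $e_+-e_-$, with common eigenvalue $\kappa/2=2a^*\|\boldsymbol A\boldsymbol\mu\|^2$.

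**The closed form for the alignment.** Equation (4) does not agree with the radical displayed for $\gamma$ at the end of their sensitivity appendix. That expression has the form $\sqrt{Q(\boldsymbol b)/(8\|\boldsymbol v\|^6\|\boldsymbol B\boldsymbol v\|^2)}$, with $Q$ a homogeneous quartic, so it doubles when $\boldsymbol b$ is doubled. As printed, it therefore cannot be the cosine (2). Section B.2 works directly from the definition and confirms their theorem as they stated it.
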